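\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\HH}{\mathbb{H}}

\title{A characterization of the priors for robust Bayesian variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all priors under which a Bayes factor between two linear models is the same for every spherically symmetric error distribution with identity covariance. Maruyama and Strawderman proved this robustness property for sub-harmonic priors. We show that exactly two families have it: products of a measure on the mean with a common power of the precision, and an exceptional family, in general not separable, in which two particular powers are added. The priors may be improper or singular, need no symmetry, and may belong to non-nested models. Robustness over contaminated normal errors arbitrarily close to the Gaussian already forces the conclusion. In particular, no proper prior is robust. For proper mixtures of $g$-priors, any one multivariate-$t$ distribution changes the Bayes factor for almost all data. We also identify the only fully invariant robust priors that accommodate the null model. Their Bayes factors have a closed form, remain valid when each model has its own error distribution, and, suitably normalized, are consistent among all $2^p$ models.
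\end{abstract}

\noindent\textit{AMS subject classifications:} Primary 62F15; secondary 62F07, 62E10.\\
\textit{Keywords:} Bayes factor, Bayesian variable selection, model selection consistency, separable prior, spherically symmetric distribution.

\section{Introduction}\label{sec:intro}

Consider a response vector $y\in\mathbb R^n$ and $p$ candidate predictors, which form the centered and linearly independent columns of a matrix $X_F$. We assume $n>p+1$. A subset $\gamma$ of the predictors, of size $q_\gamma$, defines the submodel
\begin{equation}\label{model}
\mcM_\gamma:\qquad y=\alpha 1_n+X_\gamma\beta_\gamma+\eta^{-1/2}\epsilon .
\end{equation}
The subscripts $F$ and $N$ denote the full and the null model. The error $\epsilon$ has a spherically symmetric (SS) density $f(\|\epsilon\|^2)$, and $\mcF$ is the class of such densities with $\mathrm{Var}[\epsilon]=I_n$. Let $V_\gamma$ be the column space of $(1_n,X_\gamma)$, let $P_\gamma$ be the orthogonal projection onto it, and let $R^2_\gamma$ be the coefficient of determination. Bayes factors are always evaluated outside the null set $V_F$.

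A prior for $\mcM_\gamma$ is a nonzero measure $\Pi_\gamma$ for the mean $\mu=\alpha1_n+X_\gamma\beta_\gamma\in V_\gamma$ and the precision $\eta>0$. The marginal densities and Bayes factors are
\begin{equation}\label{marginal}
M^f_\gamma(y)=\int\eta^{n/2}f(\eta\|y-\mu\|^2)\,\Pi_\gamma(d\mu,d\eta),\qquad
\BF^f_{\gamma_1:\gamma_2}=\frac{M^f_{\gamma_1}(y)}{M^f_{\gamma_2}(y)} .
\end{equation}
The superscript $G$ refers to standard Gaussian errors. Following Maruyama and Strawderman (2010, 2014), we call a Bayes factor \emph{robust} if it does not depend on $f$.

Their main theorem (Theorem 3.1 of the 2010 paper, whose numbering we use) establishes robustness for the sub-harmonic priors
\begin{equation}\label{subharmonic}
\|\theta_\gamma\|^{\nu-q_\gamma}\eta^{\nu/2-1}\,d\alpha\,d\theta_\gamma\,d\eta,\qquad
\theta_\gamma=(X_\gamma'X_\gamma)^{1/2}\beta_\gamma,\quad 0<\nu<q_\gamma ,
\end{equation}
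when the models are non-null and share one error distribution. The argument rests on separability: the prior is a measure on $\mu$ times a power of $\eta$. It does not say whether a prior of another form can be robust.

We have three goals. The first, and the main one, is to replace this sufficient condition by a necessary and sufficient condition that applies to all priors. The second is to settle the case of the invariant priors used in objective variable selection, including every mixture of $g$-priors. The third is to remove the restrictions attached to \eqref{subharmonic}, namely $\nu<q_\gamma$, a common error distribution, and the exclusion of the null model, while keeping location and scale invariance.

The paper is arranged as follows. Section \ref{sec:prior} describes the priors and reviews earlier work. In Section \ref{sec:main} we prove that a pair of priors $\Pi_1,\Pi_2$ for two different models is robust if and only if it has one of the forms
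\begin{align}
\Pi_i(d\mu,d\eta)&=H_i(d\mu)\,\eta^{\nu/2-1}d\eta, && i=1,2, \tag{I}\\
\Pi_i(d\mu,d\eta)&=H_{i0}(d\mu)\,\eta^{-1}d\eta+H_{i2}(d\mu)\,d\eta, && i=1,2, \tag{II}
\end{align}
where the $H$'s are measures and $\nu$ is common to the two models. We assume only that the Gaussian marginals exist at every error variance and that the priors are not both confined to the intersection of the models. Section \ref{sec:invariant} treats invariant priors. In Section \ref{sec:null} we use (II) to include the null model. The resulting Bayes factor is
\begin{equation}\label{introBF}
\BF_{\gamma:N}=c_\gamma\,{}_2F_1\Big(\frac{n-1}{2},1;\frac{q_\gamma}{2};R^2_\gamma\Big),
\end{equation}
whichever members of $\mcF$ are assigned to the two models. Section \ref{sec:consistency} shows that it is consistent when $c_\gamma=1/n$. Section \ref{sec:cr} concludes, and the longer proofs are in the Appendix.

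\section{Prior distributions}\label{sec:prior}

Let $m_\gamma(y,v)$ be the marginal density under $N_n(0,vI_n)$ errors, so that $M^G_\gamma(y)=m_\gamma(y,1)$. If $\Pi^v$ denotes the image of $\Pi$ under $(\mu,\eta)\mapsto(\mu,\eta/v)$, then $m_\gamma(\cdot,v)$ is the Gaussian marginal of $\Pi_\gamma^v$. We call $\Pi_\gamma$ \emph{regular} if $m_\gamma(\cdot,v)$ is finite almost everywhere for each $v>0$.

Proper priors are regular, and so are the priors \eqref{subharmonic}. Regularity says precisely that the marginal exists under the contaminated normal distributions
\begin{equation}\label{cn}
\frac{v_2-1}{v_2-v_1}N_n(0,v_1I_n)+\frac{1-v_1}{v_2-v_1}N_n(0,v_2I_n),\qquad 0<v_1<1<v_2 ,
\end{equation}
all of which belong to $\mcF$.

\begin{lemma}\label{lem:basic}
Let $\Pi$ be a prior for $\mcM_\gamma$, and put $x=P_\gamma y$ and $s=\|y\|^2$.
\begin{enumerate}
\item If $M^G_\gamma$ is finite almost everywhere, it is a finite real-analytic function of $(x,s)$ on $\{s>\|x\|^2\}$, and it determines $\Pi$. If $\Pi$ is regular, $m_\gamma$ is real-analytic in $(x,s,v)$.
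\item If $\Pi$ is regular and $m_\gamma(y,v)=v^am_\gamma(y,1)$ for all $y\notin V_F$ and $v>0$, then $\Pi=H(d\mu)\eta^{a-1}d\eta$ for some measure $H$.
\item If $\Pi$ is regular and $m_\gamma(y,\cdot)$ is affine for all $y\notin V_F$, then $\Pi$ has the form in \textup{(II)}.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

\subsection{Review of robust priors}

Osiewalski and Steel (1993a) showed that the prior $H(d\mu)\eta^{-1}d\eta$ makes inference on $\mu$ the same for all elliptical errors. Fern\'andez, Osiewalski and Steel (1995) extended this to a wider class of errors. Other powers of $\eta$ were used in estimation by Maruyama (2003) and Maruyama and Strawderman (2005), and in prediction by Fourdrinier, Marchand and Strawderman (2018). Kamiya (2014) gave a version for relatively invariant priors on a general group, and remarked that results of the same generality do not seem to hold for other priors. All of these are sufficient conditions. Osiewalski and Steel (1993b) obtain equivalence with proper priors, but their prior changes with the error distribution, whereas ours is held fixed.

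The closest work is that of Maruyama and Strawderman (2010, 2014), who also address uniqueness within a class of priors. Their Lemma 3.3 concerns mixtures of $g$-priors whose mixing density is asymptotic to $g^{\nu/2-1}$ at infinity, and shows that the only \emph{separable} one is \eqref{subharmonic}. Here separability is not assumed, and we start from robustness itself. We know of no earlier converse for general priors.

\section{Marginal density and Bayes factor under general priors}\label{sec:main}

We begin with the identity behind the sufficient conditions above; see Lemma 3.1 of Maruyama and Strawderman (2010).

\begin{lemma}\label{lem:known}
If $\Pi_\gamma=H(d\mu)\eta^{\nu/2-1}d\eta$ is regular, then $\nu>-n$, and for every SS density $f$,
\[
M^f_\gamma(y)=\frac{E_f\|\epsilon\|^\nu}{E_G\|\epsilon\|^\nu}\,M^G_\gamma(y).
\]
\end{lemma}
\begin{proof}
The substitution $t=\eta\|y-\mu\|^2$ gives
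\[
M^f_\gamma(y)=\pi^{-n/2}\Gamma(n/2)\,E_f\|\epsilon\|^\nu\int\|y-\mu\|^{-n-\nu}H(d\mu).\qedhere
\]
\end{proof}

Let $\mcM_1$ and $\mcM_2$ be two of the submodels \eqref{model}, nested or not. We say that their priors \emph{distinguish the models} if they are not both concentrated on $\{\mu\in V_1\cap V_2\}$. For two different submodels this is automatic when the priors have densities. The following is our main result.

\begin{thm}\label{thm:main}
Let $\Pi_1$ and $\Pi_2$ be regular priors that distinguish $\mcM_1$ and $\mcM_2$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is an $\varepsilon\in(0,1)$ such that, for each density $f$ of the form \eqref{cn} with $1-\varepsilon<v_1<1<v_2<1+\varepsilon$, the equality $\BF^f_{1:2}=\BF^G_{1:2}$ holds on a set of $y$ of positive Lebesgue measure.
\item[(b)] $\BF^f_{1:2}=\BF^G_{1:2}$ for every $f\in\mcF$ and every $y\notin V_F$ at which the two marginal densities are finite.
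\item[(c)] The pair $(\Pi_1,\Pi_2)$ has the form \textup{(I)} for some $\nu>-n$, or the form \textup{(II)}.
\end{enumerate}
\end{thm}
\begin{proof}
Under (I), Lemma \ref{lem:known} multiplies both marginals by the same factor. Under (II), apply the lemma to each nonzero term. The factors for $\nu=0$ and $\nu=2$ both equal one because $E_f\|\epsilon\|^2=n$, so
\begin{equation}\label{typeII}
M^f_i=M^G_i\qquad\text{for all }f\in\mcF .
\end{equation}
Thus (c) implies (b). By regularity, (b) implies (a). The implication from (a) to (c) is proved in Appendix \ref{app:main}.
\end{proof}

From now on, ``robust'' means that these conditions hold. The difficulty in the converse is that (a) only requires $M_1^f/M_1^G=M_2^f/M_2^G$, and this common ratio could depend on $y$. We rule this out by moving $y$ in the directions that $\mcM_2$ can fit and $\mcM_1$ cannot.

\begin{corollary}\label{cor:main}
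Let $\Pi_1$ and $\Pi_2$ be regular priors that distinguish the models.
\begin{enumerate}
\item If either prior is proper, there are densities \eqref{cn}, with $v_1$ and $v_2$ arbitrarily close to $1$, for which $\BF^f_{1:2}\neq\BF^G_{1:2}$ at almost every $y$.
\item The marginals are finite and the Bayes factor is the same for all $f\in\mcF$ if and only if \textup{(I)} holds with $0\le\nu\le2$, or \textup{(II)} holds.
\item The marginals are finite and the Bayes factor is the same for all SS densities, with no moment condition, if and only if \textup{(I)} holds with $\nu=0$.
\item The ratio $M_1^{f_1}/M_2^{f_2}$ is the same for all $f_1,f_2\in\mcF$ if and only if \textup{(II)} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
The priors in (I) and (II) have infinite mass, which gives part 1. The moment $E_f\|\epsilon\|^\nu$ is finite throughout $\mcF$ exactly when $0\le\nu\le2$, and for all SS densities exactly when $\nu=0$. This gives parts 2 and 3. In part 4, sufficiency is \eqref{typeII}. For necessity, the choice $f_1=f_2$ shows that (I) or (II) holds. Under (I), let $f_2$ be Gaussian and let $f_1$ be \eqref{cn}, with mixing distribution $Q$. Then $\int v^{\nu/2}Q(dv)=1$. By the strict form of Jensen's inequality $\nu\in\{0,2\}$, and both cases belong to (II).
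\end{proof}

\begin{remark}
The theorem fails for priors that do not distinguish the models, even if they are not proportional. Fix $\beta=0$ and $\eta=1$, and give the intercept the priors $e^{\alpha}d\alpha$ and $e^{-\alpha}d\alpha$. Both are regular. Reflecting $\alpha$ about $\bar y$ shows that the Bayes factor is $e^{2\bar y}$ for every SS density under which it exists.
\end{remark}

\section{Invariant priors and mixtures of $g$-priors}\label{sec:invariant}

Put $\vartheta=\eta^{1/2}\theta_\gamma$. We call a prior \emph{invariant} if it has the form
\begin{equation}\label{invariant}
d\alpha\;\Xi_\gamma(d\vartheta)\;\eta^{-1}d\eta
\end{equation}
for a measure $\Xi_\gamma$ on $\mathbb R^{q_\gamma}$; see Bayarri et al.\ (2012). The resulting Bayes factors do not depend on the location or scale of $y$. For the null model, $\Xi_N$ is the unit mass $\delta_0$. We call the prior \emph{fully invariant} if $\Xi_\gamma$ is also rotation invariant. Mixtures of $g$-priors, as in Liang et al.\ (2008), are the fully invariant priors with $\Xi_\gamma=\int N(0,gI)\,\pi_\gamma(dg)$. We allow $\pi_\gamma$ to be any measure on $[0,\infty)$.

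Regularity makes $\Xi_\gamma$ finite on bounded sets. Conversely, if $\Xi_\gamma$ is a probability measure, $M_\gamma^f$ is finite almost everywhere for every $f$. Indeed, its integral over $\{|\bar y|\le t,\ 1/t\le\|y-\bar y1_n\|\le t\}$ is $8t\log t$ for $t>1$.

\begin{corollary}\label{cor:invariant}
Two regular invariant priors that distinguish the models are robust if and only if one of the following holds.
\begin{enumerate}
\item For some $\nu>0$, both $\Xi_i$ are homogeneous of degree $\nu$, that is, $\Xi_i(tE)=t^\nu\Xi_i(E)$.
\item Each $\Xi_i$ is the sum of a multiple of $\delta_0$ and a measure homogeneous of degree $2$.
\end{enumerate}
For mixtures of $g$-priors on non-null models, these cases are, respectively,
\[
\pi_i(dg)=t_i\,g^{\nu/2-1}dg\quad(0<\nu<\min(q_1,q_2)),\qquad
\pi_i(dg)=s_i\delta_0(dg)+t_i\,dg\quad(t_i=0\text{ if }q_i\le2).
\]
\end{corollary}
\begin{proof}
If $\Pi$ is invariant, so is $\Pi^v$, with $\Xi^v(E)=\Xi(v^{1/2}E)$. Hence (I) means homogeneity of degree $\nu$. For a nonzero locally finite measure, $\nu<0$ is impossible, and $\nu=0$ forces a multiple of $\delta_0$. Under (II), $\Pi^v$ is affine in $v$. Its two coefficients are then invariant, and they correspond to degrees $0$ and $2$. Now apply Theorem \ref{thm:main}.

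For a mixture, $\Xi$ determines $\pi$: their atoms at zero agree, and the density of $\Xi$ is a Laplace transform in $1/g$. Homogeneity of degree $\nu>0$ therefore means $\pi(vE)=v^{\nu/2}\pi(E)$. The resulting $\Xi$ is locally finite exactly when $\nu<q$.
\end{proof}

In particular, a point mass at $g=0$ plus a flat density on $g$ is robust but not separable.

\subsection{A single alternative error distribution}

Condition (a) of Theorem \ref{thm:main} involves a family of error distributions. For fully invariant priors, a single one is already very restrictive.

We use the following theorem of Deny (1960). Let $W$ be a real random variable with a density, and let $c>0$. If a nonnegative Radon measure $\Lambda$ on $\mathbb R$ satisfies $E[\Lambda(\cdot+W)]=c\Lambda$, then $\Lambda$ has a density that is a nonnegative mixture of the functions $t\mapsto e^{at}$ with $E[e^{aW}]=c$.

\begin{thm}\label{thm:single}
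Let two different submodels have regular, fully invariant priors. Let $f$ be the density of $\int N_n(0,vI_n)Q(dv)$, where $Q$ has a density, and suppose that $M_1^f$ and $M_2^f$ are finite almost everywhere. If $\BF^f_{1:2}=\BF^G_{1:2}$ on a set of positive measure, then each $\Xi_i$ is a nonnegative combination of at most two of the measures
\[
\delta_0,\qquad \|\vartheta\|^{\nu-q_i}d\vartheta\quad(\nu>0).
\]
\end{thm}
\begin{proof}
The function $M_i^f$ is the Gaussian marginal of the fully invariant prior built from $\int\Xi_i^v\,Q(dv)$. By invariance and Lemma \ref{lem:basic}, $M_i^f/M_i^G=\varphi_i(R_i^2)$, where $\varphi_i$ is analytic on $(0,1)$, or is a constant for the null model. By analyticity, $\varphi_1(R_1^2)=\varphi_2(R_2^2)$ for all $y\notin V_F$.

If neither model is null, the range of $(R_1^2,R_2^2)$ contains an open rectangle. To see this, note that $R_1^2/R_2^2$ is a nonconstant rational function of $P_Fy$, while lengthening the residual scales both coordinates continuously down to zero. Thus, whether or not one model is null, both $\varphi_i$ equal a constant $c$. Lemma \ref{lem:basic} gives $\int\Xi_i^v\,Q(dv)=c\,\Xi_i$.

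Apply Deny's theorem to the image of $\Xi_i$, restricted to $\vartheta\ne0$, under $\log\|\vartheta\|^2$. The equation $\int v^aQ(dv)=c$ has at most two roots, by strict convexity. A root $a$ contributes $\|\vartheta\|^{2a-q_i}d\vartheta$, which is locally finite only if $a>0$. An atom at the origin requires $c=1$, in which case one of the roots is $a=0$.
\end{proof}

Consequently, for the Zellner--Siow, hyper-$g$ and hyper-$g/n$ priors, and for any other proper mixing distributions on $(0,\infty)$, each multivariate-$t$ Bayes factor differs from the Gaussian one at almost every $y$.

\section{Including the null model}\label{sec:null}

A fully invariant prior is specified by the measure it gives to the noncentrality $\tau=\|\vartheta\|^2=\eta\|X_\gamma\beta_\gamma\|^2$. For \eqref{subharmonic} this measure is proportional to $\tau^{\nu/2-1}d\tau$. The condition $\nu<q_\gamma$ is needed to write the prior as a mixture of $g$-priors, but the marginal exists without it. We compute the marginal by averaging over spheres, as De Kock and Eggers (2014) do for other radial priors. Write $n_*=(n-1)/2$.

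\begin{lemma}\label{lem:closed}
Let $q_\gamma\ge1$ and $\nu>0$. The fully invariant prior with $\tau\sim\tau^{\nu/2-1}d\tau/\{2^{\nu/2}\Gamma(\nu/2)\}$ is regular, and
\[
\frac{M^G_\gamma(y)}{M^G_N(y)}={}_2F_1\Big(n_*,\frac\nu2;\frac{q_\gamma}2;R_\gamma^2\Big)
=\sum_{j\ge0}\frac{(n_*)_j(\nu/2)_j}{(q_\gamma/2)_j\,j!}R_\gamma^{2j}.
\]
\end{lemma}
\begin{proof}
Put $S=\|y-\bar y1_n\|^2$ and $z=(X_\gamma'X_\gamma)^{-1/2}X_\gamma'y$, so that $\|z\|^2=SR_\gamma^2$. The likelihood ratio against $\vartheta=0$ is $\exp(\eta^{1/2}z'\vartheta-\tau/2)$. Its average over the sphere $\|\vartheta\|^2=\tau$ is
\[
e^{-\tau/2}\sum_{j\ge0}\frac{(\eta\tau SR_\gamma^2/4)^j}{(q_\gamma/2)_j\,j!}.
\]
The prior integral of $\tau^je^{-\tau/2}$ is $2^j(\nu/2)_j$. The posterior mean of $\eta^j$ under $\mcM_N$ is $(2/S)^j(n_*)_j$. This gives the series, which converges for $R_\gamma^2<1$. Regularity follows from $\Pi^v=v^{\nu/2}\Pi$.
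\end{proof}

By Lemma \ref{lem:known}, the robustness of \eqref{subharmonic} among non-null models therefore extends to every $\nu>0$ with $E\|\epsilon\|^\nu<\infty$. Adding the null model leaves exactly one value of $\nu$.

\begin{thm}\label{thm:null}
Suppose that all $2^p$ models have regular, fully invariant priors, with $\Xi_\gamma(\{0\})=0$ for $\gamma\ne N$. All the Bayes factors are robust if and only if each noncentrality has a flat prior,
\begin{equation}\label{flat}
\tau\sim(c_\gamma/2)\,d\tau\quad\text{on }(0,\infty),\qquad c_\gamma>0 .
\end{equation}
In that case \eqref{introBF} holds for every $\gamma\neq N$, even if each model has its own error density in $\mcF$.
\end{thm}
\begin{proof}
Apply Corollary \ref{cor:invariant} to $\mcM_\gamma$ and $\mcM_N$. Its first case is impossible because $\Xi_N=\delta_0$. Hence $\Xi_\gamma$ is homogeneous of degree $2$, which is \eqref{flat}. Conversely, these priors and the null prior all have the form (II). The remaining assertions follow from \eqref{typeII} and Lemma \ref{lem:closed}.
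\end{proof}

\begin{remark}
For $q_\gamma\ge3$, \eqref{flat} is the harmonic prior. Maruyama and Strawderman (2010, Section 3.2) observed that it permits model-specific errors once all models with $q_\gamma\le2$ are discarded. In their Section 6 they admit the null model by shrinking the intercept, which makes the Bayes factor depend on the origin of $y$. Theorem \ref{thm:null} retains every model as well as location invariance.
\end{remark}

\section{Model selection consistency}\label{sec:consistency}

Robustness does not determine the constants $c_\gamma$. We take $c_\gamma=1/n$, so that the prior on the signal-to-noise ratio per observation, $\tau/n$, does not depend on $n$. Put $L_\gamma=n_*R_\gamma^2/(1-R_\gamma^2)$.

\begin{lemma}\label{lem:bound}
Let $q=q_\gamma\ge1$ and $n\ge4q+1$. There is a constant $C$, depending only on $q$, such that for all $R_\gamma^2\in[0,1)$,
\[
C^{-1}\le\frac{\BF_{\gamma:N}}{n^{-1}(1-R_\gamma^2)^{-n_*}(1+L_\gamma)^{1-q/2}}\le C .
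\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:bound}.
\end{proof}

\begin{thm}\label{thm:consistency}
Let $p$ be fixed, let $X_F'X_F/n$ converge to a positive definite matrix, and give all $2^p$ models fixed positive prior probabilities. Let the true model $\mcM_T$, which may be null, have fixed precision and fixed nonzero regression coefficients. Then, under \eqref{flat} with $c_\gamma=1/n$, $\Pr(\mcM_T\mid y)\to1$ in probability for every sequence of error densities in $\mcF$.
\end{thm}
\begin{proof}
We show that $\BF_{\gamma:T}\to0$ in probability for each $\gamma\ne T$. Put $\RSS_\gamma=\|y-P_\gamma y\|^2$. By Markov's inequality, $\|P_F\epsilon\|=O_p(1)$ and $\RSS_T=O_p(n)$. Also,
\[
\RSS_\gamma-\RSS_T=\|(P_F-P_\gamma)y\|^2-\|(P_F-P_T)y\|^2 .
\]
Hence $(\RSS_\gamma-\RSS_T)/n$ converges in probability, to zero if $\gamma\supseteq T$ and to a positive constant otherwise.

Suppose $\gamma\supsetneq T$. The ratio $\RSS_\gamma/\RSS_T$ depends only on $\epsilon/\|\epsilon\|$. It therefore has the same beta distribution as for Gaussian errors, and equals $1-O_p(1/n)$. If $T=N$, then $L_\gamma=O_p(1)$, and Lemma \ref{lem:bound} gives $\BF_{\gamma:N}=O_p(1/n)$. If $T\ne N$, then $1/L_T=O_p(1/n)$ and $L_\gamma/L_T\to1$ in probability, and the lemma gives $\BF_{\gamma:T}=O_p(n^{-(q_\gamma-q_T)/2})$.

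Suppose $\gamma\nsupseteq T$, and put $\Delta=\RSS_\gamma/\RSS_T$. Then $\Delta>1$ with probability tending to one, and $(\Delta-1)^{-1}=O_p(1)$. Moreover, $L_\gamma=O_p(n)$ and $L_T=O_p(n\Delta)$. Lemma \ref{lem:bound}, together with $\BF_{N:N}=1$ when $\gamma=N$, gives
\[
\BF_{\gamma:T}=O_p\big(n^{(p+3)/2}\Delta^{-(n-1-p)/2}\big),
\]
which tends to zero in probability.
\end{proof}

Since the sequence of error densities is arbitrary, the convergence is uniform over $\mcF$. The lower bound on $\|\epsilon\|^2/n$ in assumption A1 of Maruyama and Strawderman (2010) is not required.

\section{Concluding remarks}\label{sec:cr}

Separable priors with a power of the precision have long been used to obtain Bayes procedures that do not depend on an SS error distribution. For Bayes factors in variable selection, Theorem \ref{thm:main} shows that there is only one other possibility. It arises because the class $\mcF$ fixes two moments of $\|\epsilon\|$, those of orders $0$ and $2$. This exceptional family allows the null model and model-specific errors to be handled with invariant priors.

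The theorem also shows what exact robustness costs. The prior must be improper, and for invariant priors on non-null models the impropriety extends to the standardized coefficients. Constants such as $c_\gamma$ must then be chosen on other grounds, for example consistency.

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

We have
\[
m_\gamma(y,v)=(2\pi v)^{-n/2}\int\exp\Big\{\frac{x'(\eta\mu)}{v}-\frac{s\eta}{2v}-\frac{\eta\|\mu\|^2}{2v}\Big\}\eta^{n/2}\,\Pi(d\mu,d\eta).
\]
For fixed $v$ this is a Laplace transform in $(x,s)$. Its domain of finiteness is convex. If it is finite almost everywhere on the open set $\{s>\|x\|^2\}$, it is therefore finite and analytic on that set. It determines $\Pi$ because $(\mu,\eta)\mapsto(\eta\mu,\eta)$ is injective. For regular $\Pi$, the integral is also a Laplace transform in $(x/v,s/v,1/v)$, finite on an open cone. This proves part 1.

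In part 2, uniqueness gives $\Pi^v=v^a\Pi$. For bounded $E\subset V_\gamma$, the Radon measure $\eta^{-a}\Pi(E\times d\eta)$ is then dilation invariant, so it equals $H(E)\,d\eta/\eta$.

In part 3, uniqueness gives $\Pi^{tv_1+(1-t)v_2}=t\Pi^{v_1}+(1-t)\Pi^{v_2}$ for $0<t<1$. Thus $\Pi^v=\Pi_{(0)}+v\Pi_{(1)}$ on relatively compact sets. Letting $v\to0$ and $v\to\infty$ shows that both coefficients are nonnegative measures. The relation $(\Pi^v)^t=\Pi^{vt}$ gives $\Pi_{(0)}^t=\Pi_{(0)}$ and $\Pi_{(1)}^t=t\Pi_{(1)}$. The argument for part 2 applies to each of them.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

It remains to prove that (a) implies (c). Relabel the models so that $\Pi_2$ is not concentrated on $\{\mu\in V_1\}$.

\subsection{Two lemmas}

Let $\HH=V_1\times(0,\infty)$, with points $u=(x,\rho)$ and $\omega=(\xi,r)$. For a probability measure $\lambda$ on $\HH$ with support $A$, and for $\zeta>0$, define
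\[
k(u,\omega)=\frac{\|u-\omega\|^2}{2r},\qquad
S_\zeta h(u)=\int e^{-\zeta k(u,\omega)}h(\omega)\,\lambda(d\omega).
\]
Let $\mcL$ be the space of Borel functions $h$, modulo $\lambda$-null sets, such that $S_\zeta|h|(u)<\infty$ for all $u$ and $\zeta$. For $h\in\mcL$, the function $e^{-\zeta\rho}S_\zeta h(u)$ is a Laplace transform evaluated at $(\zeta\|u\|^2,\zeta x,\zeta)$. This point ranges over an open set, so $S_\zeta h(u)$ is real-analytic in $(u,\zeta)$.

\begin{lemma}\label{lem:diff}
Let $h\in\mcL$, and let $\zeta\to\infty$.
\begin{enumerate}
\item If $k(u,\cdot)\ge t$ almost everywhere on $\{h\ne0\}$, then $S_\zeta h(u)=O(e^{-t\zeta})$. If $u\in A$, then $e^{t\zeta}S_\zeta1(u)\to\infty$ for every $t>0$.
\item For $\lambda$-almost every $u$, $S_\zeta h(u)/S_\zeta1(u)\to h(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from the bounds $|S_\zeta h(u)|\le e^{-t(\zeta-1)}S_1|h|(u)$ for $\zeta\geq1$, and $S_\zeta1(u)\ge e^{-t\zeta/2}\lambda\{k(u,\cdot)\le t/2\}$.

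For part 2, note that $k(u,\omega)=\rho\{\cosh d(u,\omega)-1\}$, where $d$ is the hyperbolic metric on $\HH$. The sets $\{k(u,\cdot)\le t\}$ are thus geodesic balls centered at $u$. The Besicovitch differentiation theorem holds for every Radon measure on a Riemannian manifold (Federer, 1969, \S\S2.8.9, 2.8.18 and 2.9.8). It states that, for $\lambda$-almost every $u$, the $\lambda$-averages of the locally integrable function $h$ over these balls tend to $h(u)$ as $t\to0$. Now $e^{-\zeta k}1_{\{k\le t_0\}}$ is a positive mixture of the indicators of such balls with $t\le t_0$. By part 1, the contribution of $\{k>t_0\}$ is negligible. Let $\zeta\to\infty$ and then $t_0\to0$.
\end{proof}

\begin{lemma}\label{lem:PL}
Let $\kappa$ be a finite signed measure on a bounded interval $I$, and let $t>\sup I$. If $\int\zeta^{-a}\kappa(da)=O(\zeta^{-t})$ as $\zeta\to\infty$, then $\kappa=0$.
\end{lemma}
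\begin{proof}
The function $s\mapsto\int e^{s(t-a)}\kappa(da)$ is entire of exponential type. It is bounded on $\{\operatorname{Re}s\le0\}$ and on the positive real axis. By the Phragm\'en--Lindel\"of theorem it is bounded on the two remaining quadrants, so it is constant. It tends to zero as $s\to-\infty$, and hence $\kappa=0$.
\end{proof}

\subsection{Proof that (a) implies (c)}

\paragraph{Step 1. An affine relation.}
For $y\notin V_1$, put $u=(P_1y,\|y-P_1y\|)\in\HH$. By Lemma \ref{lem:basic},
\[
c(u,v)=m_1(y,v)/m_1(y,1)
\]
is well defined and analytic on $\HH\times(0,\infty)$. For $f$ as in (a), both sides of $M_1^fM_2^G=M_2^fM_1^G$ are analytic in $(P_Fy,\|y\|^2)$ on a connected domain. The equality therefore holds for every $y\notin V_F$. In terms of
\begin{equation}\label{Delta}
\Delta(v)=m_2(y,v)-c(u,v)\,m_2(y,1),
\end{equation}
it reads $\Delta(v_1)/(v_1-1)=\Delta(v_2)/(v_2-1)$. Thus $\Delta$ is a multiple of $v-1$ near $1$, and by analyticity on all of $(0,\infty)$.

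Put $\tilde c=v^2\partial_v^2c$. If $\tilde c\equiv0$, then $m_1$ and $m_2$ are both affine in $v$, and Lemma \ref{lem:basic} gives (II). From now on we assume $\tilde c\not\equiv0$, and we derive (I).

\paragraph{Step 2. Inversion in the directions orthogonal to $V_1$.}
Let $W$ be the orthogonal complement of $V_1$ in $V_F$. Write $\mu=\xi+b$ and $y=x+z+e$, with $\xi,x\in V_1$, with $b,z\in W$, and with $e\perp V_F$. Since $\rho^2=\|z\|^2+\|e\|^2$,
\[
\|y-\mu\|^2=\|x-\xi\|^2+\rho^2+\|b\|^2-2z'b .
\]
Hence $(2\pi)^{n/2}m_2(y,v)=\int e^{z'\theta}\mathcal N_{u,v}(d\theta)$, where $\mathcal N_{u,v}$ is the image under $\theta=\eta b/v$ of
\[
(\eta/v)^{n/2}\exp\Big\{-\frac{\eta}{2v}\big(\|x-\xi\|^2+\rho^2+\|b\|^2\big)\Big\}\,\Pi_2(d\mu,d\eta).
\]
Because $n>p+1$, we can hold $u$ fixed while $z$ ranges over the open ball $\|z\|<\rho$ in $W$. That \eqref{Delta} is affine in $v$ is a family of linear relations among these Laplace transforms, with coefficients free of $z$. By uniqueness of Laplace transforms, $\mathcal N_{u,v}-c(u,v)\mathcal N_{u,1}$ is affine in $v$.

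Let $\Lambda$ be the image of $\|b\|^{-n/2}1_{\{b\ne0\}}\Pi_2$ under
\[
\omega=(\xi,\|b\|)\in\HH,\qquad w=\eta\|b\|\in(0,\infty).
\]
It is nonzero by our labeling of the models. For $\phi\in C_c(0,\infty)$, the integral of $\phi(\|\theta\|)\|\theta\|^{-n/2}e^{\rho\|\theta\|}$ against $\mathcal N_{u,v}$ is finite and equals
\[
J(u,v;\phi)=\int\phi(w/v)\,e^{-(w/v)k(u,\omega)}\,\Lambda(d\omega,dw).
\]
Therefore
\begin{equation}\label{Jaffine}
J(u,v;\phi)-c(u,v)J(u,1;\phi)\quad\text{is affine in }v .
\end{equation}
Taking $v$ large shows that $\int|\chi(w)|e^{-\zeta k(u,\omega)}d\Lambda<\infty$ for all $\chi\in C_c(0,\infty)$, $u\in\HH$ and $\zeta>0$. By disintegrating a probability measure equivalent to $\Lambda$, we may write
\[
\Lambda(d\omega,dw)=\lambda(d\omega)\,\Lambda_\omega(dw).
\]
Here $\lambda$ is a probability measure, each $\Lambda_\omega$ is a nonzero Radon measure, and $\omega\mapsto\Lambda_\omega(\chi)$ belongs to $\mcL$. From now on $S_\zeta$, $A$ and ``almost everywhere'' refer to this $\lambda$.

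Let $D=w\partial_w$. We identify a function of $w$ with the distribution given by integration against $dw/w$. Put $\tilde\Lambda_\omega=D(D-1)\Lambda_\omega$, that is, $\tilde\Lambda_\omega(\chi)=\Lambda_\omega(D(D+1)\chi)$. Define the nonzero Radon measure $\mathcal B_u$ by $\int\phi\,d\mathcal B_u=J(u,1;\phi)$. On functions of $w/v$, the operator $v^2\partial_v^2$ equals $D(D+1)$. Applying it to \eqref{Jaffine} gives, for $\phi\in C_c^\infty(0,\infty)$,
\[
\int D(D+1)\big\{\phi(w/v)e^{-(w/v)k(u,\omega)}\big\}\,d\Lambda=\tilde c(u,v)\int\phi\,d\mathcal B_u .
\]
Differentiation under the integral is justified by the integrability noted above, since $k^je^{-\zeta k}$ is bounded by a constant times $e^{-\zeta k/2}$.

Now take $\phi(\zeta)=\chi(v\zeta)\psi(\zeta)$, with $\chi,\psi\in C_c^\infty(0,\infty)$, and integrate against $dv/v$. Only a compact range of $v$ contributes. The integral of $\psi(w/v)e^{-(w/v)k}$ against $dv/v$ does not depend on $w$. Since $\psi$ is arbitrary, we obtain an equality of measures in $\zeta$:
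\begin{equation}\label{key0}
S_\zeta[\tilde\Lambda_\cdot(\chi)](u)\,\frac{d\zeta}{\zeta}
=\Big\{\int\tilde c(u,w/\zeta)\chi(w)\frac{dw}{w}\Big\}\,\mathcal B_u(d\zeta).
\end{equation}
If $\tilde c(u,\cdot)\not\equiv0$, we can choose $\chi$ so that the term in braces is nonzero near any given $\zeta$. Then $\mathcal B_u$ has a continuous density with respect to $d\zeta/\zeta$, and \eqref{key0} holds pointwise. If $\tilde c(u,\cdot)\equiv0$, the left side vanishes. In either case, for every $u$ and $\zeta$,
\begin{equation}\label{prop}
\text{the distribution }\chi\mapsto S_\zeta[\tilde\Lambda_\cdot(\chi)](u)\text{ is a scalar multiple of }\tilde c(u,\cdot/\zeta).
\end{equation}

\paragraph{Step 3. Each $\tilde\Lambda_\omega$ is a power.}
Define positive measures by $\Lambda_{u,\zeta}(\chi)=S_\zeta[\Lambda_\cdot(\chi)](u)/S_\zeta1(u)$. Apply Lemma \ref{lem:diff} to a countable family of $\chi$ that determines vague convergence. For almost every $u$ we get $\Lambda_{u,\zeta}\to\Lambda_u$ vaguely as $\zeta\to\infty$. Hence $D(D-1)\Lambda_{u,\zeta}\to\tilde\Lambda_u$ as distributions.

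Fix such a $u$ with $\tilde\Lambda_u\ne0$, and fix $t>0$. By \eqref{prop}, $D(D-1)\Lambda_{u,t\zeta}$ and the dilate by $t$ of $D(D-1)\Lambda_{u,\zeta}$ are linearly dependent. This persists in the limit, so every dilate of $\tilde\Lambda_u$ is a real multiple of $\tilde\Lambda_u$. The multiplier is continuous and multiplicative in $t$, and so is a real power of $t$. A dilation invariant distribution is constant. Therefore, almost everywhere,
\[
\tilde\Lambda_\omega=h(\omega)\,w^{a(\omega)}
\]
for real functions $h$ and $a$. They can be chosen measurable, since they are recovered by testing against one nonnegative $\chi$ and a dilate of it.

It follows that $\Lambda_\omega$ has a nonnegative density $l(\omega,\cdot)$ with respect to $dw/w$, which solves $w^2\partial_w^2l=hw^a$. Thus
\begin{equation}\label{density}
l(\omega,w)=h_0(\omega)+h_1(\omega)w+h(\omega)e_{a(\omega)}(w),\qquad
e_a(w)=\begin{cases}w^a/\{a(a-1)\},&a\ne0,1,\\ -\log w,&a=0,\\ w\log w,&a=1.\end{cases}
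\end{equation}

Let $E$ be a nondegenerate compact interval in $(0,\infty)$. Testing $\tilde\Lambda_\omega$ against nonnegative functions supported on either side of $E$ shows that $\sup_{w\in E}|h|w^a\in\mcL$. The elementary bound $\sup_El\le C_E\int_E(l+|\partial_w^2l|)\,dw$ then gives $\sup_{w\in E}l(\cdot,w)\in\mcL$. Consequently
\[
B(u,\zeta)=S_\zeta[l(\cdot,\zeta)](u)
\]
is a continuous density of $\mathcal B_u$ with respect to $d\zeta/\zeta$, and \eqref{key0} becomes
\begin{equation}\label{key}
S_\zeta[hw^a](u)=\tilde c(u,w/\zeta)\,B(u,\zeta)\qquad\text{for all }u\in\HH\text{ and }w,\zeta>0 .
\end{equation}
For each $u$ there is a $\zeta$ with $B(u,\zeta)>0$. Since $\tilde c\not\equiv0$, we have $h\ne0$ in $\mcL$.

\paragraph{Step 4. The exponent is constant.}
Use \eqref{key} at a point where $B(u,\zeta)>0$. It shows that $\tilde c(u,v)=\int v^a\kappa_u(da)$ for a signed measure $\kappa_u$ on $\mathbb R$, with absolute convergence for all $v>0$. For a bounded interval $I$, put $h_I=h1_{\{a\in I\}}$. Uniqueness of Laplace transforms in $\log w$, applied to \eqref{key}, gives
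\begin{equation}\label{split}
S_\zeta h_I(u)=B(u,\zeta)\int_I\zeta^{-a}\kappa_u(da).
\end{equation}
We claim that
\begin{equation}\label{claim}
h_I\ne0\quad\Longrightarrow\quad\text{the support of }|h_I|\lambda\text{ is all of }A .
\end{equation}

Suppose that some $\omega_0\in A$ lies outside this support. Then there are $t>0$ and an open ball $U$ around $\omega_0$ such that, for $u\in U$, we have $k(u,\cdot)\le t$ on $U$ and $k(u,\cdot)\ge3t$ on the support of $|h_I|\lambda$. By \eqref{density}, $l(\omega,\cdot)$ is a nonzero, nonnegative combination of three functions with distinct rates of growth. So there is an integer $j=j(\omega)$ with $l(\omega,w)\ge w^{-j}$ for all $w\ge j$. One value of $j$ serves on a subset of $U$ of positive measure. Hence, for $u\in U$, $B(u,\zeta)\ge e^{-2t\zeta}$ for all large $\zeta$.

On the other hand, $S_\zeta h_I(u)=O(e^{-3t\zeta})$. By \eqref{split} and Lemma \ref{lem:PL}, $\kappa_u$ vanishes on $I$. Thus $S_\zeta h_I=0$ on $U$ for all $\zeta$, and by analyticity on all of $\HH$. Lemma \ref{lem:diff} gives $h_I=0$, which proves \eqref{claim}.

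Suppose now that $a$ is not almost everywhere constant on $\{h\ne0\}$. Then there are bounded intervals $I_1,I_2$ with $\sup I_1<\inf I_2$, $h_{I_1}\ne0$ and $h_{I_2}\ne0$. For almost every $u$ with $h_{I_2}(u)\ne0$, Lemma \ref{lem:diff} gives $S_\zeta h_{I_1}(u)/S_\zeta h_{I_2}(u)\to0$. By \eqref{split},
\[
\int_{I_1}\zeta^{-a}\kappa_u(da)=O(\zeta^{-\inf I_2}).
\]
Lemma \ref{lem:PL} and \eqref{split} show that $S_\zeta h_{I_1}(u)=0$ for all $\zeta$. These points $u$ are dense in $A$ by \eqref{claim}, so $S_\zeta h_{I_1}$ vanishes on $A$. Lemma \ref{lem:diff} gives $h_{I_1}=0$, a contradiction. We may therefore take $a$ to be constant.

\paragraph{Step 5. The terms $h_0$ and $h_1$ vanish.}
We now have $\tilde c(u,v)=K(u)v^a$, where $K=\tilde c(\cdot,1)$ is continuous. The functions $h$, $h_0$ and $h_1$ all lie in $\mcL$, as is seen by evaluating \eqref{density} at two values of $w$. Setting $w=\zeta$ in \eqref{key} gives
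\begin{equation}\label{last}
K(u)\{S_\zeta h_0(u)+\zeta S_\zeta h_1(u)\}=\{\zeta^a-K(u)e_a(\zeta)\}\,S_\zeta h(u).
\end{equation}
Call $u\in A$ \emph{typical} if part 2 of Lemma \ref{lem:diff} holds at $u$ for $h$, $h_0$ and $h_1$. At a typical point we divide \eqref{last} by $S_\zeta1(u)$ and let $\zeta\to\infty$. This gives two facts.
\begin{enumerate}
\item[(i)] If $K(u)=0$, then $h(u)=0$.
\item[(ii)] If $a<1$, then $K(u)h_1(u)=0$. So $|h_1|\lambda$ is carried by the closed set $\{K=0\}$.
\end{enumerate}

First suppose $a<0$. Letting $w\to0$ in \eqref{density} shows that $h\ge0$. Thus $S_\zeta h>0$ everywhere, and by \eqref{last} $K$ has no zeros. Fact (ii) gives $h_1=0$. The limit of \eqref{last} at typical points then gives $h_0=0$.

Next suppose $a\ge0$. Let $u$ be typical with $h(u)\ne0$, so that $K(u)\ne0$ by (i). The left side of \eqref{last}, divided by $S_\zeta1(u)$, is $O(\zeta)$. When $a<1$ it is $O(1)$, by (ii) and part 1 of Lemma \ref{lem:diff}. In every case it is $o(|e_a(\zeta)|)$, and hence
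\[
\zeta^a/e_a(\zeta)\to K(u)\ne0 .
\]
This excludes $a=0$ and $a=1$, and gives $K(u)=a(a-1)$. Such points are dense in $A$ by \eqref{claim}, so $K=a(a-1)$ on $A$. The right side of \eqref{last} therefore vanishes on $A$. Taking limits at typical points gives first $h_1=0$ and then $h_0=0$.

In both cases the left side of \eqref{last} is identically zero. Since $h\ne0$, there is a $\zeta_0$ with $S_{\zeta_0}h\not\equiv0$. By analyticity this function is nonzero on a dense subset of $\HH$. So $K(u)e_a(\zeta_0)=\zeta_0^a$ for all $u$, and $K$ is a nonzero constant.

\paragraph{Step 6. Conclusion.}
By Steps 1 and 5, for $i=1,2$ and $y\notin V_F$,
\begin{equation}\label{ode}
v^2\partial_v^2m_i(y,v)=Kv^am_i(y,1).
\end{equation}
Thus $m_i(y,v)/m_i(y,1)$ differs from $1+K\{e_a(v)-e_a(1)\}$ by a multiple of $v-1$. For $0<s<1$ we get
\[
m_i(y,1+s)+m_i(y,1-s)=C_s\,m_i(y,1),\qquad
C_s=2+K\{e_a(1+s)+e_a(1-s)-2e_a(1)\}.
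\]
The constant $C_s$ is free of $y$. Part 1 of Lemma \ref{lem:basic} therefore gives $\Pi_i^{1+s}+\Pi_i^{1-s}=C_s\Pi_i$. Taking marginals with error variance $v$ yields
\[
m_i(y,v+sv)+m_i(y,v-sv)=C_s\,m_i(y,v).
\]
Since $C_s=2+Ks^2+o(s^2)$, letting $s\to0$ gives $v^2\partial_v^2m_i(y,v)=Km_i(y,v)$. Comparison with \eqref{ode} shows that $m_i(y,v)=v^am_i(y,1)$ for both models. By part 2 of Lemma \ref{lem:basic}, (I) holds with $\nu=2a$, and $\nu>-n$ by Lemma \ref{lem:known}. This completes the proof.

\section{Proof of Lemma \ref{lem:bound}}\label{app:bound}

Write $L=L_\gamma$. Let $Y$ have the gamma distribution with shape and rate $n_*$. Given $Y$, let $J$ be Poisson with mean $LY$. Then $\Pr(J=j)=(1-R_\gamma^2)^{n_*}(n_*)_jR_\gamma^{2j}/j!$, so
\[
n(1-R_\gamma^2)^{n_*}\,\BF_{\gamma:N}=E\big[J!/(q/2)_J\big].
\]
By Stirling's formula, $j!/(q/2)_j$ lies between two positive multiples of $(1+j)^{1-q/2}$. Put $Z=(1+J)/(1+L)$, so that $EZ=1$. It suffices to bound $EZ^{1-q/2}$ above and below by positive constants depending only on $q$.

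From $(1+J)^{-q}\le q!/\{(J+1)\cdots(J+q)\}$ we get $E[(1+J)^{-q}\mid Y]\le\min\{1,q!(LY)^{-q}\}$. Also, $EY^{-q}=\prod_{j=1}^qn_*/(n_*-j)\le2^q$, because $n_*\ge2q$. Hence $EZ^{-q}\le4^qq!$. The upper bound follows from $Z^{1-q/2}\le Z+Z^{-q}$. For the lower bound, Jensen's inequality gives $EZ^{1-q/2}\ge1$ when $q\ge2$, and $EZ^{1/2}\ge(EZ^{-1})^{-1/2}\ge1/2$ when $q=1$.

\end{document}
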